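\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\Var}{\operatorname{Var}}

\title{Continuous-time Mean-Variance Portfolio Selection\\ with Hidden Non-Gaussian Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent who observes only asset prices minimizes the variance of terminal wealth for a given mean. The appreciation rates depend on hidden factors whose noise may be correlated with that of the stocks. We allow nonlinear Lipschitz coefficients that are positively homogeneous up to bounded terms, unknown parameters with a compactly supported prior, and compound Poisson jumps with all exponential moments. The interest rate and the volatilities are deterministic. We show that a number $\kappa\ge1$, defined by a deterministic minimum-energy problem, governs the efficient frontier. Consider a feasible target above the riskless return. If $\kappa<2$, the infimum of the variance is positive, and the limiting optimal terminal wealth has critical moment $\kappa/(\kappa-1)$. If $\kappa>2$, the infimum is zero. Both outcomes occur at $\kappa=2$. Without jumps, a second deterministic inequality decides, apart from its case of equality, whether a square integrable efficient portfolio exists. For the linear Gaussian model of Pang, Ni, Li and Yiu we obtain a necessary and sufficient Riccati condition for a positive infimum, with explicit formulas that correct their main theorem.
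\end{abstract}

\section{Introduction}

The mean-variance rule of Markowitz \cite{Mar} asks for the least variance compatible with a prescribed expected wealth. Its dynamic versions were solved in \cite{LN} for discrete time, in \cite{ZL} for continuous time with deterministic coefficients, and in \cite{LZ} for bounded random coefficients.

An unbounded market price of risk is harder to handle, since a portfolio problem can degenerate at a finite horizon; see \cite{KO} for this phenomenon in utility maximization. The verification theorems of Shen \cite{Shen} and of Abi Jaber, Miller and Pham \cite{AMP} exclude degeneracy by requiring an exponential moment of the integrated squared market price of risk. The latter also covers incomplete markets with stochastic volatility. These conditions are only sufficient, and they force the normalized returns to have sub-Gaussian tails.

In the model of Bielecki and Pliska \cite{BP}, the appreciation rates are affine in Gaussian factors. When only prices are observed, the problem can be separated into filtering and optimization; see Pham \cite{Pham} and Xiong and Zhou \cite{XZ}. Constant unknown drifts with non-Gaussian priors are treated in \cite{DNP,XXZ}. Fujii and Takahashi \cite{FT} derive Riccati equations for a Kalman--Bucy model with independent factor noise and additional observed indices, and leave their solvability to a numerical check. Sufficient conditions for well-posedness under power utility with a hidden Gaussian drift are given in \cite{GKW}. Our starting point is the main theorem of Pang, Ni, Li and Yiu \cite{PNLY}. It concerns the Bielecki--Pliska model with correlated noises, asserts that an efficient strategy exists at every horizon, and expresses the frontier through an unevaluated expectation.

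This paper treats hidden factors that are nonlinear, have jumps, and depend on unknown parameters, under Assumptions (PD), (H) and (J) below. No finite-dimensional filter is available in this generality. Nevertheless, solvability can be read from a deterministic problem. Let $I_t(h)$ be the least Brownian energy with which the homogeneous part of the model produces the normalized return rate $h$ on $[0,t]$, when parameters and jumps are chosen free of charge. Put
\[
\kappa=\max\Big\{1,\sup_{\|h\|_{L^2}=1}I_T(h)\Big\},\qquad \Phi_t(h)=2\int_0^t|h|^2ds-I_t(h).
\]
For a feasible target above the riskless return, Theorem \ref{main} says the following.
\begin{itemize}
\item The infimum of the variance is positive if $\kappa<2$ and zero if $\kappa>2$. In the first case the limiting optimal terminal wealth has critical moment $\kappa/(\kappa-1)$.
\item No efficient strategy exists if $\Phi_t(h)>2\Phi_T(h)$ for some $t$ and $h$. In the absence of jumps, one exists if $\Phi_t(h)<2\Phi_T(h)$ for all $t$ and all $h\neq0$.
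\end{itemize}
Two markets with the same functionals $I_t$ can behave differently at $\kappa=2$, so the first criterion cannot be sharpened in terms of $I$. One consequence is that factor jumps in all directions, however rare and small, keep the infimum positive at every horizon. The same holds for any prior whose support contains a model with bounded appreciation rates. For the model of \cite{PNLY}, both criteria reduce to Riccati equations. An explicit example shows that the theorem of \cite{PNLY} is not true as stated.

Several ingredients are known. The duality between the frontier and the second moment of a martingale density is classical \cite{Sch,XZ}, and exponential-quadratic formulas for Gaussian drifts appear in \cite{Pham,FT}. Minimum-energy estimation is due to Mortensen \cite{Mor}, and its link with small-noise filtering to Hijab \cite{Hij}. We bound exponential moments by changes of drift, following F\"ollmer \cite{Fol} and Bou\'e and Dupuis \cite{BD}. The main new step is a lower bound for the likelihood of the prices that is uniform over all adapted changes of drift. With a matching upper bound, it identifies the critical moment of the martingale density.

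Section 2 sets up the model and an auxiliary problem, which is solved in Section 3. Section 4 contains the main theorem and its applications. Section 5 records what remains open.

\section{Mean-Variance Model}

Fix $T>0$. We write $\|h\|_t^2=\int_0^t|h|^2ds$ and $\|h\|=\|h\|_T$, with inner products $\langle\cdot,\cdot\rangle_t$ and $\langle\cdot,\cdot\rangle$. The letter $C$ denotes a finite constant that may change from line to line.

A complete probability space $(\Omega,\cF,P)$ carries three independent objects: an $(m+n)$-dimensional Brownian motion $W$, a random parameter $\xi$ whose law has a compact metric support $\Xi$, and an $\R^n$-valued compound Poisson process $J$ with L\'evy measure $\nu$. We allow $J=0$. Let $\cF_t$ be the augmented $\sigma$-field generated by $\xi$, the whole path of $J$, and $W(s)$, $s\le t$.

The market consists of a bank account with interest rate $r(t)$ and of $m$ stocks with prices
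\[
dS_i(t)=S_i(t)\Big\{\mu_i(t)dt+\sum_{k=1}^{m+n}\sigma_{ik}(t)dW^k(t)\Big\},\qquad S_i(0)=s_i>0.
\]
The appreciation rates are driven by $n$ factors:
\begin{equation}\label{model}
\begin{aligned}
\mu(t)&=a(\xi,y(t))+A(\xi,y(t)),\\
dy(t)&=\big[d(\xi,y(t))+D(\xi,y(t))\big]dt+\Lambda(t)dW(t)+dJ(t),\qquad y(0)=y_0\in\R^n.
\end{aligned}
\end{equation}
The following assumptions hold throughout.

\medskip
\emph{Assumption (PD).} The functions $r,\sigma,\Lambda$ are deterministic and continuous, and $\sigma\sigma^\top>0$ on $[0,T]$.

\emph{Assumption (H).} The functions $a,d,A,D$ are continuous on $\Xi\times\R^n$ and Lipschitz in $y$, uniformly on $\Xi$. The functions $a,d$ are bounded. For $\upsilon\in\Xi$ and $\lambda\ge0$ we have $A(\upsilon,\lambda y)=\lambda A(\upsilon,y)$ and $D(\upsilon,\lambda y)=\lambda D(\upsilon,y)$.

\emph{Assumption (J).} $\int e^{s|x|}\nu(dx)<\infty$ for every $s>0$.

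\begin{remark}
The model of \cite{PNLY} has $J=0$, no unknown parameter, constant $a,d,\Lambda$ and linear $A,D$. Assumption (H) also admits risk premia with a floor, threshold mean reversion, and unknown coefficient matrices. Assumption (J) admits bounded or Gaussian jump sizes. We impose no restriction on the correlation, the stability of the factors, or the horizon.
\end{remark}

Let $\cG_t$ be the augmented filtration of the prices. If $\pi(t)\in\R^m$ denotes the amounts held in the stocks, the wealth satisfies
\[
dX=\big[rX+\pi^\top(\mu-r\mathbf 1)\big]dt+\pi^\top\sigma\,dW,\qquad X(0)=x_0 .
\]
We use the same admissible class as \cite{PNLY}.

\begin{definition}
A portfolio is \emph{admissible} if it is $\cG$-progressively measurable and $E\|\pi\|^2<\infty$.
\end{definition}

\begin{definition}
Let $\bar x$ satisfy $b:=\bar x-x_0e^{\int_0^Trds}>0$. The \emph{mean-variance problem} is
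\begin{equation}\label{MV}
\text{minimize }\Var X(T)\quad\text{over admissible $\pi$ with }EX(T)=\bar x .
\end{equation}
It is \emph{feasible} if such a $\pi$ exists. A minimizer is an \emph{efficient strategy}. The infimum, as a function of $\bar x$, is the \emph{efficient frontier}.
\end{definition}

Let $\Sigma=(\sigma\sigma^\top)^{1/2}$. Complete the rows of $\Sigma^{-1}\sigma$ to an orthonormal basis by the rows of a measurable matrix $\sigma_\perp(t)$, and put
\[
dW_1=\Sigma^{-1}\sigma\,dW,\quad dW_2=\sigma_\perp dW,\quad \Lambda_1=\Lambda\sigma^\top\Sigma^{-1},\quad \Lambda_2=\Lambda\sigma_\perp^\top,\quad \theta=\Sigma^{-1}(\mu-r\mathbf 1).
\]
Then $(W_1,W_2)$ is a Brownian motion. The normalized excess return $R=W_1+\int_0^\cdot\theta\,ds$ generates $\cG$, and
\begin{equation}\label{yR}
dy=\big[d(\xi,y)+D(\xi,y)\big]dt+\Lambda_1(dR-\theta\,dt)+\Lambda_2\,dW_2+dJ .
\end{equation}
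Let $\cU$ be the set of $\cG$-progressively measurable $u$ with $E\|u\|^2<\infty$, and let $Y^u_t=\int_0^tu^\top dR$. With $u=e^{\int_t^Trds}\Sigma\pi$ we have
\begin{equation}\label{XY}
X(t)e^{\int_t^Trds}=x_0e^{\int_0^Trds}+Y^u_t ,
\end{equation}
and $\pi$ is admissible exactly when $u\in\cU$. By Gronwall's inequality, $\sup_t|\theta(t)|$ has all moments. The inequalities of Doob and H\"older therefore give
\begin{equation}\label{Lp}
E\sup_t|Y^u_t|^p<\infty\qquad(u\in\cU,\ 1\le p<2).
\end{equation}

\begin{lemma}\label{mart}
The process $M_t=\exp(-\int_0^t\theta^\top dW_1-\frac12\|\theta\|_t^2)$ is a martingale. Define $dQ=M_T\,dP$. If $u\in\cU$ and $Y_T^u\in L^1(Q)$, then $Y^u$ is a $Q$-martingale.
\end{lemma}

\begin{proof}
On $[t,T]$, $|\theta|$ is bounded by an $\cF_t$-measurable variable plus $C\sup_{s\ge t}|\int_t^s\Lambda\,dW|$. Hence there is a deterministic $\delta>0$ such that $E[\exp(15\int_t^{t'}|\theta|^2ds)\,|\,\cF_t]<\infty$ a.s.\ whenever $0\le t'-t\le\delta$. Novikov's criterion gives $E[M_{t'}/M_t|\cF_t]=1$, so $M$ is a martingale. The Cauchy--Schwarz inequality gives $E[(M_{t'}/M_t)^3|\cF_t]<\infty$.

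By \eqref{Lp} with $p=3/2$, the supremum over $[t,t']$ of the local martingale $Y^uM/M_t$ is then conditionally integrable. Thus $Y^u_t=E_Q[Y^u_{t'}|\cF_t]$ as a generalized conditional expectation. If $Y_T^u\in L^1(Q)$, backward induction in steps of length at most $\delta$ gives $Y_t^u=E_Q[Y_T^u|\cF_t]$ for every $t$.
\end{proof}

Under $Q$, the pair $(R,W_2)$ is an $\cF$-Brownian motion, and $(\xi,J)$ keeps its law. Let $Z_t$ be the density of $Q$ with respect to $P$ on $\cG_t$, so that
\begin{equation}\label{KS}
\frac1{Z_t}=E_Q\Big[\exp\Big(\int_0^t\theta^\top dR-\frac12\|\theta\|_t^2\Big)\Big|\,\cG_t\Big].
\end{equation}
We write
\[
Z=Z_T,\qquad \rho=1/E[Z^2]\in[0,1].
\]
Problem \eqref{MV} will be reduced to the \emph{auxiliary problem}
\begin{equation}\label{aux}
\text{minimize }E(1+Y_T^u)^2\quad\text{over }u\in\cU .
\end{equation}

\section{Optimal Policy for the Auxiliary Problem}

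The value of \eqref{aux} will turn out to be $\rho$. The difficulty is to decide whether $\rho>0$ and whether the value is attained. We first study a deterministic problem and then compare it with the likelihood \eqref{KS}.

\subsection{Analysis of the minimum-energy problem}

Let $\JJ$ be the closed convex cone in $L^2(0,T;\R^n)$ generated by the paths $x1_{[s,T]}$ with $x\in\operatorname{supp}\nu$ and $s\in[0,T]$. If $J=0$, then $\JJ=\{0\}$.

\begin{definition}\label{energy}
For $h\in L^2(0,T;\R^m)$, let $I_t(h)$ be the infimum of $\|w\|_t^2$ over all $w\in L^2(0,T;\R^{m+n})$, $\upsilon\in\Xi$ and $j\in\JJ$ such that
\[
\eta=\int_0^\cdot\big[D(\upsilon,\eta)+\Lambda w\big]ds+j,\qquad \Sigma h=A(\upsilon,\eta)+\sigma w\qquad\text{a.e.\ on }[0,t].
\]
Put
\[
\kappa=\max\Big\{1,\sup_{\|h\|=1}I_T(h)\Big\},\qquad \Delta_t(h)=I_t(h)-\|h\|_t^2,\qquad \Phi_t(h)=2\|h\|_t^2-I_t(h).
\]
\end{definition}

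The constraint determines $m$ coordinates of $w$, which we now eliminate. A \emph{scenario} is a triple $e=(w_2,\upsilon,j)\in L^2(0,T;\R^n)\times\Xi\times\JJ$. Given $h$ and $e$, define $\eta$ and $\phi=\phi(h,e)$ by
\begin{equation}\label{skel}
\eta=\int_0^\cdot\big[D(\upsilon,\eta)+\Lambda_1(h-\phi)+\Lambda_2w_2\big]ds+j,\qquad \phi=\Sigma^{-1}A(\upsilon,\eta).
\end{equation}
Then $I_t(h)=\inf_e\{\|h-\phi\|_t^2+\|w_2\|^2\}$. Equivalently,
\[
\Delta_t(h)=\inf_ec_t(h,e),\qquad c_t(h,e):=\|\phi\|_t^2-2\langle h,\phi\rangle_t+\|w_2\|^2 .
\]
We often use Gronwall's inequality in the following form: if $f$ is uniformly Lipschitz in $\eta$, the solution of $\eta=\int_0^\cdot f(s,\eta)ds+j$ is a Lipschitz function of $j$, both in $\|\cdot\|_t$ and in the supremum norm. Let $\BB$ be the unit ball of $L^2(0,T;\R^m)$ with the weak topology. It is compact and metrizable.

\begin{lemma}\label{prop}
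\begin{enumerate}
\item[(i)] The function $\sqrt{I_t}$ is positively homogeneous and Lipschitz, uniformly in $t$. In particular $I_t(h)\le C\|h\|^2$ and $\kappa<\infty$.
\item[(ii)] For each scenario $e$, the function $c_T(\cdot,e)$ is continuous on $\BB$.
\item[(iii)] If $J=0$, then $(t,h)\mapsto\Delta_t(h)$ is continuous on $[0,T]\times\BB$, and $\|h\|_t^2\le CI_t(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Uniformly in $e$, Gronwall's inequality gives
\begin{equation}\label{gron}
\sup_s|\phi(h,e)(s)-\phi(h',e)(s)|\le C\sup_s\Big|\int_0^s\Lambda_1(h-h')\,ds'\Big| .
\end{equation}
This and the scaling of $(h,w_2,j)$ prove (i). The map $h\mapsto\int_0^\cdot\Lambda_1h\,ds$ is compact from $L^2$ into the continuous functions, which proves (ii).

Let $J=0$ and $h\in\BB$. By (i) we may restrict to scenarios with $\|w_2\|\le C$. The corresponding paths $\eta$, and hence the paths $\phi$, are bounded and equicontinuous. They therefore form a relatively compact set. Together with \eqref{gron}, this makes the functions $(t,h)\mapsto c_t(h,e)$ equicontinuous on $[0,T]\times\BB$, so their infimum is continuous. Finally, \eqref{skel} with $j=0$ gives $\|\phi\|_t\le C(\|h-\phi\|_t+\|w_2\|)$, which proves the last inequality.
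\end{proof}

\subsection{Analysis of the likelihood}

The next lemma bounds the likelihood $1/Z$ from below. Its constants do not depend on the drift $h$, and the scenario may be selected after the whole path has been seen.

\begin{lemma}\label{upper}
Let $e_1,\dots,e_k$ be scenarios and let $\varepsilon>0$. There are an integer $\lambda_0\ge1$ and a constant $C_0$ with the following property. Suppose that $\tilde P\sim Q$ and $R=B+\int_0^\cdot h\,ds$, where $B$ is an $\cF$-Brownian motion under $\tilde P$ and $h$ is progressively measurable with $\|h\|<\infty$ a.s. Then there is a variable $\zeta\ge0$ with $\tilde E\zeta\le C_0$ such that, almost surely, for every integer $\lambda\ge\max\{\lambda_0,\|h\|\}$,
\begin{equation}\label{up}
2\log Z\le\lambda^2\Big(\min_{i\le k}c_T(h/\lambda,e_i)+\varepsilon\Big)+\zeta .
\end{equation}
\end{lemma}

\begin{proof}
Write $e_i=(w^i,\upsilon_i,j_i)$ and fix $\delta\in(0,1)$. In this proof $C$ may depend on the scenarios, but not on $\delta,\lambda,h$ or $\tilde P$.

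\emph{Step 1: the probability of a scenario.} By (H), $\upsilon_i$ has a neighbourhood $\Xi_i$ on which
\[
|A(\upsilon,y)-A(\upsilon_i,y)|+|D(\upsilon,y)-D(\upsilon_i,y)|\le\delta|y|\quad\text{for all }y.
\]
Let $O_{i\lambda}=\{\xi\in\Xi_i,\ \|J-\lambda j_i\|\le\delta\lambda\}$. We claim that, for a suitable $\lambda_0$,
\begin{equation}\label{cheap}
-\log P(O_{i\lambda})\le\delta\lambda^2\qquad(\lambda\ge\lambda_0).
\end{equation}
First, $P(\xi\in\Xi_i)>0$. Next, approximate $j_i$ within $\delta/2$ by a finite sum $\sum_l\alpha_lx_l1_{[s_l,T]}$, where $\alpha_l>0$ and the points $(s_l,x_l)\in[0,T]\times\operatorname{supp}\nu$ are distinct. Choose small disjoint neighbourhoods of these points. Consider the event that the jump measure of $J$ has exactly $\lfloor\lambda\alpha_l\rfloor$ points in the $l$-th neighbourhood, for each $l$, and no other points. For large $\lambda$ it implies $\|J-\lambda j_i\|\le\delta\lambda$, and its probability is $\exp(-O(\lambda\log\lambda))$. This proves \eqref{cheap}.

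\emph{Step 2: Jensen's inequality.} By \eqref{yR}, $\theta$ is a function of the path $\int_0^\cdot\Lambda_1dR$ and of $(W_2,\xi,J)$. The conditional expectation in \eqref{KS} integrates out $(W_2,\xi,J)$ with $R$ held fixed. Let $E_{i\lambda}$ denote this integration under the law for which $W_2$ has drift $\lambda w^i$ and $(\xi,J)$ is conditioned on $O_{i\lambda}$. The process $\theta_{i\lambda}=E_{i\lambda}\theta$ is $\cG$-adapted. The relative entropy of the new law is $\frac12\lambda^2\|w^i\|^2-\log P(O_{i\lambda})$. Jensen's inequality and the stochastic Fubini theorem give
\begin{equation}\label{jensen}
2\log Z\le-2\int_0^T\theta_{i\lambda}^\top dR+E_{i\lambda}\|\theta\|^2+\lambda^2\|w^i\|^2+2\delta\lambda^2 .
\end{equation}
This holds $Q$-a.s., hence $\tilde P$-a.s., for all $i$ and all integers $\lambda\ge\lambda_0$.

\emph{Step 3: comparison with \eqref{skel}.} Hold $R$, $B$ and $h$ fixed, and regard $E_{i\lambda}$ as acting on an independent copy of $(W_2,\xi,J)$. Let $\lambda\ge\|h\|$ and $\phi_i=\phi(h/\lambda,e_i)$. Both $\phi_i$ and the corresponding $\eta$ have norm at most $C$. Subtract $\lambda$ times \eqref{skel} from \eqref{yR}. Gronwall's inequality yields
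\[
E_{i\lambda}\|\theta-\lambda\phi_i\|^2\le C(\delta^2\lambda^2+\zeta_1),\qquad \zeta_1=1+\Big\|\int_0^\cdot\Lambda_1dB\Big\|^2,\qquad \tilde E\zeta_1\le C.
\]
Consequently $\|\theta_{i\lambda}\|^2\le C(\lambda^2+\zeta_1)$, and Young's inequality gives
\begin{equation}\label{det}
-2\langle\theta_{i\lambda},h\rangle+E_{i\lambda}\|\theta\|^2+\lambda^2\|w^i\|^2\le\lambda^2c_T(h/\lambda,e_i)+C\delta\lambda^2+C\zeta_1/\delta .
\end{equation}

\emph{Step 4: the stochastic integrals.} We control all of them by one mixture of exponential supermartingales. The variable
\[
\zeta_2=\sum_{i\le k}\sum_{\lambda\ge\lambda_0}e^{-\lambda}\exp\Big(-\delta\int_0^T\theta_{i\lambda}^\top dB-\frac{\delta^2}2\|\theta_{i\lambda}\|^2\Big)
\]
satisfies $\tilde E\zeta_2\le k$. Each summand is at most $\zeta_2\le e^{\zeta_2}$, so
\begin{equation}\label{mix}
-2\int_0^T\theta_{i\lambda}^\top dB\le\delta\|\theta_{i\lambda}\|^2+2(\lambda+\zeta_2)/\delta .
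\end{equation}
Insert \eqref{det} and \eqref{mix} into \eqref{jensen}, and use $\lambda/\delta\le\delta\lambda^2+\delta^{-3}$. We obtain \eqref{up} with $C\delta$ in place of $\varepsilon$ and with $\zeta=C\delta^{-3}(\zeta_1+\zeta_2)$. It remains to take $\delta$ small.
\end{proof}

For deterministic drifts the bound is asymptotically exact.

\begin{lemma}\label{limit}
Let $h\in\BB$. Let $E_\lambda$ be the expectation under $dQ_\lambda=\exp(\lambda\int_0^Th^\top dR-\frac12\lambda^2\|h\|^2)\,dQ$. For each $t\le T$, as $\lambda\to\infty$ through the integers,
\[
2\lambda^{-2}E_\lambda\log Z_t\longrightarrow\Delta_t(h).
\]
\end{lemma}

\begin{proof}
Since the horizon is arbitrary, we may take $t=T$. Lemma \ref{upper}, with one scenario and the drift $\lambda h$, shows that the upper limit is at most $\Delta_T(h)$.

The relative entropy of $Q_\lambda$ with respect to $P$ on $\cG_T$ equals $\frac12\lambda^2\|h\|^2+E_\lambda\log Z$. Restricting both measures to the partition generated by an event $O\in\cG_T$ gives
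\begin{equation}\label{dp}
\tfrac12\lambda^2\|h\|^2+E_\lambda\log Z\ge-Q_\lambda(O)\log P(O)-\log2 .
\end{equation}
Fix $\delta\in(0,1)$. Below, $\lambda$ is large, and $C$ depends on neither $\delta$ nor $\lambda$. Divide $[0,T]$ into $l=\lceil\delta^2\lambda^2\rceil$ equal cells. Let $\sP$ be the orthogonal projection onto functions constant on cells. For a continuous path $f$, let $\sP\dot f$ be the slope of its linear interpolation on this grid. Put
\[
O_\lambda=\big\{\|\sP\dot R-\lambda h\|\le2\sqrt m\,\delta\lambda\big\}.
\]
Under $Q_\lambda$, the variable $\|\sP\dot R-\lambda\sP h\|^2$ is chi-square with $ml$ degrees of freedom. Since $\sP h\to h$, we have $Q_\lambda(O_\lambda)\to1$.

To estimate $P(O_\lambda)$, set $w=(w_1,w_2)=\lambda^{-1}(\sP\dot W_1,\sP\dot W_2)$ and $V=\int_0^\cdot\Lambda\,dW$. Write $\mathrm{TV}$ for total variation. Let $O'_\lambda$ be the event on which
\[
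\mathrm{TV}(J)+\sup_t|V(t)|\le\delta^2\lambda^2,\qquad \|V-\sP V\|+\Big\|V-\lambda\int_0^\cdot(\Lambda_1w_1+\Lambda_2w_2)ds\Big\|\le\delta\lambda .
\]
The first left side has all exponential moments, by (J). The two norms in the second are norms of centred Gaussian elements $g$ of $L^2$ with $E\|g\|^2\to0$, and each such nonzero element satisfies $E\exp(\|g\|^2/(4E\|g\|^2))\le\sqrt2$. Hence
\begin{equation}\label{super}
\lambda^{-2}\log P(\Omega\setminus O'_\lambda)\to-\infty .
\end{equation}

We claim that $\|w\|^2\ge I_T(h)-C\delta$ on $O_\lambda\cap O_\lambda'$. We may assume $\|w\|^2\le I_T(h)$. Then $\sP\theta=\sP\dot R-\lambda w_1$ has norm at most $C\lambda$. By \eqref{model}, $\mathrm{TV}(y-V)\le C\delta^2\lambda^2$. Every function $f$ of bounded variation satisfies $\|f-\sP f\|\le\sqrt{T/l}\;\mathrm{TV}(f)$. Therefore $\|y-\sP y\|\le C\delta\lambda$.

Compare $\theta$ with the step function $(\sP\Sigma^{-1})A(\xi,\sP y)$. As $\Sigma^{-1}$ is uniformly continuous, we get $\|\theta-\sP\theta\|\le C\delta\lambda+o(1)\|\theta\|$, where $o(1)$ is deterministic. With the bound on $\sP\theta$, this gives $\|\theta-\sP\theta\|\le C\delta\lambda$. Now define
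\[
\eta=\int_0^\cdot\big[D(\xi,\eta)+\Lambda_1w_1+\Lambda_2w_2\big]ds+J/\lambda,\qquad h'=\Sigma^{-1}A(\xi,\eta)+w_1 .
\]
Since $J/\lambda\in\JJ$, we have $I_T(h')\le\|w\|^2$. Gronwall's inequality gives $\|y-\lambda\eta\|\le C\delta\lambda$. Thus $\lambda h'$ is within $C\delta\lambda$ of $\theta+\lambda w_1=\sP\dot R+(\theta-\sP\theta)$, and so $\|h'-h\|\le C\delta$. Lemma \ref{prop}(i) proves the claim.

Under $P$, the variable $\lambda^2\|w\|^2$ is chi-square with $(m+n)l$ degrees of freedom. Chernoff's bound and \eqref{super} give
\[
\limsup_{\lambda\to\infty}2\lambda^{-2}\log P(O_\lambda)\le-(1-\delta)\big(I_T(h)-C\delta\big)+(m+n)\delta^2\log(1/\delta).
\]
Use this in \eqref{dp} and let $\delta\to0$.
\end{proof}

We recall the entropy formula for a change of drift \cite{Fol}. Let $P'\sim P$, and let $W'$ be the $P'$-Brownian motion obtained from $(W_1,W_2)$ by Girsanov's theorem. Let $\tilde P$ have a bounded, strictly positive density with respect to $P'$, with density process $\Gamma$. Then $W'-\int_0^\cdot w\,ds$ is a $\tilde P$-Brownian motion for some progressively measurable $w$ with $\tilde E\|w\|^2<\infty$. For every stopping time $\tau\le T$,
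\begin{equation}\label{ent}
2\tilde E\log\Gamma_\tau\ge\tilde E\|w\|_\tau^2,\qquad 2\tilde E\log(\Gamma_T/\Gamma_\tau)=\tilde E\big(\|w\|^2-\|w\|_\tau^2\big).
\end{equation}
The first relation is an inequality because we have dropped the term $2\tilde E\log\Gamma_0\ge0$.

\begin{proposition}\label{mom}
Let $p>1$. Then $EZ^p<\infty$ if $(p-1)(\kappa-1)<1$, and $EZ^p=\infty$ if $(p-1)(\kappa-1)>1$.
\end{proposition}

\begin{proof}
Put $q=p-1$, so that $EZ^p=E_QZ^q$. Suppose $q(\kappa-1)>1$, and choose $h$ with $\|h\|=1$ and $q\Delta_T(h)>1$. By Jensen's inequality and Lemma \ref{limit},
\[
2\log E_QZ^q\ge2qE_\lambda\log Z-\lambda^2\to\infty .
\]

Suppose now that $q(\kappa-1+2\varepsilon)<1$ for some $\varepsilon>0$. We have $\Delta_T\le\kappa-1$ on $\BB$. By Lemma \ref{prop}(ii) and compactness, there are finitely many scenarios with $\min_ic_T(\cdot,e_i)<\kappa-1+\varepsilon$ on $\BB$. For $L>0$, let $d\tilde P/dQ$ be proportional to $(Z\wedge L)^q$, and let $h$ be the drift of $R$ under $\tilde P$. Apply \eqref{ent} with $P'=Q$ and $\tau=T$, and Lemma \ref{upper} with $\lambda=\lambda_0+\lceil\|h\|\rceil$. This gives
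\[
2\log E_Q(Z\wedge L)^q\le\tilde E\big[2q\log(Z\wedge L)-\|h\|^2\big]\le\tilde E\big[q(\kappa-1+2\varepsilon)\lambda^2-\|h\|^2\big]+qC_0 .
\]
The last integrand is bounded above by a constant independent of $L$. Let $L\to\infty$.
\end{proof}

\subsection{Optimal Policy}

When $\rho>0$, martingale representation for the $Q$-Brownian motion $R$ defines a process $u^*$, with $\|u^*\|<\infty$ a.s., by
\begin{equation}\label{z}
z_t:=\rho\,E_Q[Z\,|\,\cG_t]=1+\int_0^tu^{*\top}dR .
\end{equation}

\begin{theorem}\label{auxthm}
\begin{enumerate}
\item[(i)] The infimum in \eqref{aux} is $\rho$, also when it is taken over bounded $u$. A minimizer exists if and only if $\rho>0$ and $u^*\in\cU$. It is then equal to $u^*$.
\item[(ii)] If $\Phi_t(h)>2\Phi_T(h)$ for some $t\in[0,T]$ and some $h$, there is no minimizer.
\item[(iii)] Suppose that $J=0$ and that $\Phi_t(h)<2\Phi_T(h)$ for all $t\in[0,T]$ and all $h\ne0$. Then $\kappa<2$, $\rho>0$, $u^*\in\cU$ and $E\sup_tz_t^2<\infty$.
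\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\rho>0$, and let $u\in\cU$ have $Y_T^u\in L^2(P)$. Then $Y^u_T\in L^1(Q)$, so $E[ZY_T^u]=0$ by Lemma \ref{mart}. Hence
\[
E(1+Y_T^u)^2=\rho+E(1+Y_T^u-\rho Z)^2 .
\]
By the same lemma, the last term vanishes exactly when $1+Y^u=z$, that is, when $u=u^*$. If $\rho=0$, the value $0$ is not attained, because $Y_T^u=-1$ would contradict Lemma \ref{mart}.

For the upper bound, let $\varphi$ be a smooth compactly supported function of finitely many values of $R$. Clark's formula under $Q$ gives $\varphi=E_Q\varphi+Y_T^u$ with $u$ bounded. So the infimum over bounded $u$ is at most $E\varphi^2/(E_Q\varphi)^2$ whenever $E_Q\varphi\ne0$. Such $\varphi$ are dense in $L^2(\cG_T,P+Q)$. Approximating $Z\wedge L$, we see that the infimum is at most $1/E(Z\wedge L)^2$, which tends to $\rho$ as $L\to\infty$.

For the remaining parts, put
\[
\Psi_p(t,h)=p\big(\|h\|^2-\|h\|_t^2-\Delta_T(h)\big)+I_t(h).
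\]
Then $\Psi_2(t,h)=2\Phi_T(h)-\Phi_t(h)$ and $|\Psi_p-\Psi_2|\le C|p-2|\,\|h\|^2$.

(ii) We may assume $\rho>0$ and $\|h\|=1$. Choose $p\in(1,2)$ with $\Psi_p(t,h)<0$. Change measure to $Q_\lambda$ and apply Jensen's inequality, first unconditionally and then given $\cG_t$:
\begin{align*}
2\log E(z_t/\rho)^p&\ge2pE_\lambda\log(z_t/\rho)-2E_\lambda\log Z_t-\lambda^2\|h\|_t^2,\\
2E_\lambda\log(z_t/\rho)&\ge2E_\lambda\log Z-\lambda^2\big(\|h\|^2-\|h\|_t^2\big).
\end{align*}
By Lemma \ref{limit}, $2\log E(z_t/\rho)^p\ge-\lambda^2(\Psi_p(t,h)+o(1))$. Thus $Ez_t^p=\infty$, and \eqref{Lp} shows that $u^*\notin\cU$.

(iii) By Lemma \ref{prop}(iii), the function
\[
1+\int_t^T|h|^2ds-2\Delta_T(h)+\Delta_t(h)=1-\|h\|^2+\Psi_2(t,h)
\]
is lower semicontinuous on the compact set $[0,T]\times\BB$. It is positive there by hypothesis, so it has a positive minimum. Restricting to $\|h\|=1$ and using homogeneity, we find $\delta>0$ and $p>2$ such that
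\begin{equation}\label{coer}
\min\{\Psi_2(t,h),\Psi_p(t,h)\}\ge\delta\|h\|^2\qquad\text{for all }t,h.
\end{equation}
At $t=0$ this gives $\kappa<2$. Hence $\rho>0$ by Proposition \ref{mom}.

We show that $Ez_\tau^p$ is bounded over all $\cG$-stopping times $\tau\le T$. Put $z^L=E_Q[Z\wedge L|\cG_\tau]$ and $s=E(z^L)^p$. Since $R$ is an $\cF$-Brownian motion under $Q$, we also have $z^L=E_Q[Z\wedge L|\cF_\tau]$. Define
\[
dP'=M_\tau^{-1}dQ,\qquad d\tilde P=s^{-1}(z^L)^{p-1}(Z\wedge L)\,dP' .
\]
The measure $P'$ agrees with $P$ on $\cF_\tau$, and its Brownian motion is $W'=(R-\int_0^{\cdot\wedge\tau}\theta\,dt,\,W_2)$. The density process of $\tilde P$ satisfies $\Gamma_\tau=(z^L)^p/s$ and $\Gamma_T/\Gamma_\tau=(Z\wedge L)/z^L$. Hence
\[
\log s=p\log(Z\wedge L)-p\log(\Gamma_T/\Gamma_\tau)-\log\Gamma_\tau .
\]
Let $w=(w_1,w_2)$ be the drift of $W'$ under $\tilde P$, and let $(B,B_2)$ be the resulting Brownian motion. The drift of $R$ is $h=w_1+\theta1_{[0,\tau]}$. By \eqref{ent},
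\begin{equation}\label{logs}
2\log s\le\tilde E\Big[2p\log(Z\wedge L)-p\big(\|h\|^2-\|h\|_\tau^2\big)-\|w\|_\tau^2\Big].
\end{equation}

Let $V=\int_0^\cdot(\Lambda_1dB+\Lambda_2dB_2)$, so that $\tilde E\|V\|^2\le C$. Compare \eqref{yR} pathwise with \eqref{skel} for the scenario $e=(w_21_{[0,\tau]},\xi,0)$. We get $\|\theta-\phi(h,e)\|_\tau\le C(1+\|V\|)$, and therefore
\[
\sqrt{I_\tau(h)}\le\|w\|_\tau+C(1+\|V\|).
\]
By Lemma \ref{prop}, it follows that $\tilde E\|h\|^2<\infty$ and that, for every $\varepsilon>0$,
\[
\|w\|_\tau^2\ge I_\tau(h)-\varepsilon\|h\|^2-C_\varepsilon(1+\|V\|^2).
\]
Since $\Delta_T$ is continuous on $\BB$, there are finitely many scenarios with $\min_ic_T(\cdot,e_i)\le\Delta_T+\varepsilon$ on $\BB$. Lemma \ref{upper} with $\lambda=\lambda_0+\lceil\|h\|\rceil$ gives
\[
2\log Z\le\Delta_T(h)+4\varepsilon\|h\|^2+C_\varepsilon+\zeta .
\]
Substituting the last two estimates in \eqref{logs}, we obtain
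\[
2\log s\le\tilde E\big[-\Psi_p(\tau,h)+(4p+1)\varepsilon\|h\|^2\big]+C_\varepsilon ,
\]
where $C_\varepsilon$ depends on neither $\tau$ nor $L$. Take $\varepsilon=\delta/(4p+1)$, use \eqref{coer}, and let $L\to\infty$. This proves $\sup_\tau Ez_\tau^p<\infty$.

Hitting times now give $P(\sup_tz_t\ge x)\le Cx^{-p}$, so $E\sup_tz_t^2<\infty$. Finally, let $\tau$ run through a sequence that localizes $z$ and $\|u^*\|_t$. It\^o's formula gives $Ez_\tau^2=1+E\int_0^\tau(|u^*|^2+2z\,u^{*\top}\theta)dt$. Hence
\[
\tfrac12E\|u^*\|_\tau^2\le Ez_\tau^2+2E\int_0^Tz_t^2|\theta(t)|^2dt .
\]
The right side is bounded, by H\"older's inequality and $p>2$. Thus $u^*\in\cU$.
\end{proof}

\section{Efficient Frontier}

We return to problem \eqref{MV}. It is feasible unless the normalized returns are themselves a Brownian motion.

\begin{lemma}
Problem \eqref{MV} is feasible if and only if $\rho<1$.
\end{lemma}

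\begin{proof}
If $\rho=1$, then $Z=1$. By \eqref{Lp} and Lemma \ref{mart}, $EY_T^u=0$ for every $u\in\cU$. If $\rho<1$, Theorem \ref{auxthm}(i) gives a bounded $u$ with $E(1+Y^u_T)^2<1$. Then $EY_T^u\neq0$, and a multiple of $u$ has mean gain $b$.
\end{proof}

The following is the main result. We read $\kappa/(\kappa-1)$ as $\infty$ when $\kappa=1$.

\begin{theorem}\label{main}
Assume (PD), (H) and (J), and let problem \eqref{MV} be feasible. Its efficient frontier is
\begin{equation}\label{front}
\inf\Var X(T)=\frac{\rho}{1-\rho}\Big(\bar x-x_0e^{\int_0^Trds}\Big)^2 .
\end{equation}
If $\rho=0$, there is no efficient strategy. If $\rho>0$, the only possible one and its terminal wealth are
\begin{equation}\label{pistar}
\pi^*(t)=-\frac{b}{1-\rho}e^{-\int_t^Trds}\Sigma(t)^{-1}u^*(t),\qquad X^*(T)=\bar x-\frac{\rho b}{1-\rho}(Z-1),
\end{equation}
and the terminal wealths along every minimizing sequence converge to $X^*(T)$ in $L^2$. Moreover:
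\begin{enumerate}
\item[(i)] If $\kappa<2$, then $\rho>0$. In this case $E|X^*(T)|^p$ is finite for $0<p<\kappa/(\kappa-1)$ and infinite for $p>\kappa/(\kappa-1)$.
\item[(ii)] If $\kappa>2$, then $\rho=0$.
\item[(iii)] If $\Phi_t(h)>2\Phi_T(h)$ for some $t\in[0,T]$ and some $h$, there is no efficient strategy.
\item[(iv)] If $J=0$ and $\Phi_t(h)<2\Phi_T(h)$ for all $t\in[0,T]$ and all $h\ne0$, then $\kappa<2$, $\pi^*$ is the unique efficient strategy, and $E\sup_tX^*(t)^2<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The square integrable gains $Y_T^u$ form a linear space. If a gain $Y$ has mean $b$, then
\[
\min_{s\in\R}E(1+sY)^2=\frac{\Var Y}{\Var Y+b^2}.
\]
A gain of mean zero has $E(1+Y)^2\ge1>\rho$. By Theorem \ref{auxthm}(i), the infimum of the displayed ratio is therefore $\rho$. In view of \eqref{XY}, this is \eqref{front}.

The same argument shows that the efficient gains are exactly the multiples with mean $b$ of the optimal gains for \eqref{aux}. Since $z_T=\rho Z$ has mean $\rho$, this gives the statements on $\rho=0$ and on \eqref{pistar}. Let $\rho>0$, and let $X(T)$ be feasible and square integrable. By Lemma \ref{mart}, $X(T)-X^*(T)$ is orthogonal to $1$ and $Z$. Hence
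\[
\Var X(T)=\frac{\rho b^2}{1-\rho}+E\big(X(T)-X^*(T)\big)^2,
\]
which proves the convergence. Parts (i) and (ii) follow from Proposition \ref{mom}. Parts (iii) and (iv) follow from Theorem \ref{auxthm}.
\end{proof}

\subsection{Jumps and unknown parameters}

Let $\mathcal K\subset\R^n$ be the closed convex cone generated by $\operatorname{supp}\nu$, with $\mathcal K=\{0\}$ if $J=0$.

\begin{corollary}\label{all}
Suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $A(\upsilon,\cdot)=0$ for some $\upsilon\in\Xi$;
\item[(b)] $\mathcal K$ contains the range of $\Lambda(t)\sigma(t)^\top$ for every $t$.
\end{enumerate}
Then $\kappa=1$, whatever the horizon. If the problem is feasible, the frontier is positive and $X^*(T)$ has all moments. If in addition $J=0$, then $\pi^*$ is efficient.
\end{corollary}

\begin{proof}
In case (a) use the scenario $(0,\upsilon,0)$. In case (b) use $w_2=0$ and $j=-\int_0^\cdot\Lambda_1h\,ds$, which belongs to $\JJ$; then $\eta=0$ solves \eqref{skel}. In both cases $\phi=0$, so $I_T(h)\le\|h\|^2$. It follows that
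\[
2\Phi_T(h)-\Phi_t(h)\ge2\int_t^T|h|^2ds+I_t(h).
\]
If $J=0$, the right side is positive for $h\ne0$, by Lemma \ref{prop}(iii). Apply Theorem \ref{main}.
\end{proof}

In (a) the point $\upsilon$ need not carry positive prior mass. Condition (b) holds if the factor noise is independent of the stock noise. It also holds if $\mathcal K=\R^n$, however small the jumps and their intensity.

For linear factors, $\kappa$ is determined by the deterministic positions that no jump can hurt.

\begin{corollary}\label{lin}
Let $A(\upsilon,y)=Ay$ and $D(\upsilon,y)=Dy$ for known matrices $A,D$. For $f\in L^2(0,T;\R^m)$ put $\psi_f(s)=\int_s^Te^{D^\top(t-s)}A^\top\Sigma(t)^{-1}f(t)dt$. With $\inf\emptyset=\infty$, let
\[
v_*=\inf\Big\{\|\sigma^\top\Sigma^{-1}f+\Lambda^\top\psi_f\|^2:\ \|f\|=1,\ \ \psi_f(s)^\top x\ge0\text{ for all }s\in[0,T],\ x\in\mathcal K\Big\}.
\]
Then $\kappa=\max\{1,1/v_*\}$. Thus $\rho>0$ if $v_*>1/2$, and $\rho=0$ if $v_*<1/2$.
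\end{corollary}

\begin{proof}
The constraint in Definition \ref{energy} reads $h=\mathcal Mw+\mathcal Nj$ with bounded linear operators $\mathcal M,\mathcal N$. Fubini's theorem gives
\[
\mathcal M^*f=\sigma^\top\Sigma^{-1}f+\Lambda^\top\psi_f,\qquad \langle f,\mathcal N(x1_{[s,T]})\rangle=\psi_f(s)^\top x .
\]
By \eqref{skel}, $\mathcal M$ is onto, so $\mathcal M\mathcal M^*$ is invertible. Hence $I_T(h)$ is the squared distance from $h$ to the convex cone $\mathcal N\JJ$ in the norm defined by $(\mathcal M\mathcal M^*)^{-1}$. Projection onto the polar cone gives
\[
I_T(h)=\sup\big\{2\langle f,h\rangle-\|\mathcal M^*f\|^2:\ \langle f,\mathcal Nj\rangle\le0\text{ for all }j\in\JJ\big\}.
\]
Take the supremum over $\|h\|=1$, optimize the length of $f$, and replace $f$ by $-f$. The result is $1/v_*$.
\end{proof}

\subsection{The Gaussian model}

Consider now the model of \cite{PNLY}, in which $\mu=a+Ay$ and $dy=(d+Dy)dt+\Lambda\,dW$ with known coefficients. Put $\theta_0=\Sigma^{-1}(a-r\mathbf1)$ and $H=\Sigma^{-1}A$. By \cite[Theorem 10.3]{LS}, the filter $\hat y(t)=E[y(t)|\cG_t]$ satisfies
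\begin{equation}\label{filter}
d\hat y=(d+D\hat y)dt+N\,dv,\qquad dR=\hat\theta\,dt+dv,\qquad \hat\theta=\theta_0+H\hat y .
\end{equation}
Here $v$ is a Brownian motion, $N=(\Lambda\sigma^\top+\beta A^\top)\Sigma^{-1}$, and $\dot\beta=D\beta+\beta D^\top+\Lambda\Lambda^\top-NN^\top$ with $\beta(0)=0$. Let $\tilde D=D-2NH$ and $\tilde d=d-2N\theta_0$, and consider the equations
\begin{align}
&\dot G+G\tilde D+\tilde D^\top G+2GNN^\top G+H^\top H=0,&&G(T)=0,\label{G}\\
&\dot g+(\tilde D^\top+2GNN^\top)g+G\tilde d+H^\top\theta_0=0,&&g(T)=0,\label{g}\\
&\dot g_0+2g^\top\tilde d+2|N^\top g|^2+\operatorname{tr}(N^\top GN)+|\theta_0|^2=0,&&g_0(T)=0,\label{g0}\\
&\dot F=\tilde DF+F\tilde D^\top+2FH^\top HF+NN^\top,&&F(0)=0.\label{F}
\end{align}

\begin{theorem}\label{gauss}
In this model the following are equivalent: (a) $\rho>0$; (b) $\kappa<2$; (c) equation \eqref{G} has a solution on $[0,T]$. If they hold, then \eqref{F} has a solution on $[0,T]$, and
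\[
\rho=\exp\big\{-y_0^\top G(0)y_0-2g(0)^\top y_0-g_0(0)\big\}.
\]
If moreover the problem is feasible, then, with $\alpha=\bar x+\rho b/(1-\rho)$,
\[
\pi^*(t)=-\Sigma^{-1}\big[\hat\theta-2N^\top(G\hat y+g)\big]\Big(X^*(t)-\alpha e^{-\int_t^Trds}\Big).
\]
This strategy is efficient if $\max_t\lambda_{\max}(F(t)G(t))<1/4$. There is no efficient strategy if this maximum exceeds $1/4$.
\end{theorem}

\begin{proof}
System \eqref{filter} is itself a model of the form \eqref{model}, with volatility matrices $(\Sigma,0)$ and $(N,0)$. It gives $R$ the same law as the original model. It therefore has the same portfolio problem and, by Proposition \ref{mom}, the same $\kappa$. We work with this model. Then $\log Z_t=-\int_0^t\hat\theta^\top dR+\frac12\|\hat\theta\|_t^2$, and
\[
I_t(h)=\|h-H\eta\|_t^2,\qquad \dot\eta=D\eta+N(h-H\eta),\quad\eta(0)=0 .
\]

\emph{(a) implies (b).} Under $Q$, the process $\hat\theta$ is affine in the Brownian motion $R$. So $\log Z$ is a constant plus $\sum_i[b_i\gamma_i+l_i(\gamma_i^2-1)]$, with independent standard normal $\gamma_i$ and $\sum_i(b_i^2+l_i^2)<\infty$; see \cite[Chapter 6]{Jan}. For $q>0$, $E_QZ^q$ is finite exactly when $2ql_i<1$ for all $i$. This condition is open in $q$. Hence $EZ^p<\infty$ for some $p>2$, and Proposition \ref{mom} gives $\kappa<2$.

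\emph{(b) implies (c).} Suppose that $G$ exists on $[t,T]$. Start the equation for $\eta$ from $\eta(t)=x$. Differentiating $\eta^\top G\eta$ gives
\begin{equation}\label{sq}
\int_t^T\big(|h-H\eta|^2-2|h|^2\big)ds=2x^\top G(t)x-\int_t^T\big|h+(H-2N^\top G)\eta\big|^2ds .
\end{equation}
Thus $2x^\top G(t)x$ is the maximum of the left side over $h$ supported in $[t,T]$. The left side is nonnegative at $h=0$. By linearity it is at most $(\sqrt\kappa\|h\|+C|x|)^2-2\|h\|^2$, which is at most $C|x|^2$ because $\kappa<2$. These bounds are uniform in $t$, so $G$ does not explode.

\emph{(c) implies (a).} Put $\ell=\hat y^\top G\hat y+2g^\top\hat y+g_0$ and $U=\hat\theta-2N^\top(G\hat y+g)$. By It\^o's formula and \eqref{G}--\eqref{g0},
\[
d\ell=(\hat\theta-U)^\top dv+\big(\tfrac12|\hat\theta-U|^2-|U|^2\big)dt,\qquad d(\log Z_t+\ell)=-U^\top dR-\tfrac12|U|^2dt .
\]
Under $Q$, $U$ is a continuous Gaussian process. Novikov's criterion on short intervals shows that $Z_te^{\ell(t)}$ is a $Q$-martingale. Since $\ell(T)=0$, we get $\rho=e^{-\ell(0)}$, $z_t=\rho Z_te^{\ell(t)}$ and $u^*=-Uz$. The feedback formula follows from \eqref{XY} and \eqref{pistar}.

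\emph{Existence of an efficient strategy.} We have $\dot\eta=\tilde D\eta+N(h+H\eta)$ and
\[
\Phi_t(h)=\|h+H\eta\|_t^2-2\|H\eta\|_t^2\ge(2-\kappa)\|h\|_t^2 .
\]
Suppose that $F$ exists on $[0,t]$ for some $t>0$. Given $x$, solve $\dot\psi=-(\tilde D+2FH^\top H)^\top\psi$ with $\psi(t)=x$. Then $\eta^*=F\psi$ is the path associated with $h^*=N^\top\psi-H\eta^*$. Differentiating $\psi^\top\eta$ shows that $x^\top\eta(t)$ is the bilinear form of $\Phi_t$ evaluated at $(h^*,h)$. By the Cauchy--Schwarz inequality,
\[
\sup_{\|h\|_t>0}\frac{(x^\top\eta(t))^2}{\Phi_t(h)}=\Phi_t(h^*)=x^\top F(t)x .
\]
The left side lies between $0$ and $C|x|^2$, so $F$ does not explode. Taking $x=G(t)^{1/2}x'$ with $|x'|=1$, we also obtain
\[
\sup_{\|h\|_t>0}\frac{\eta(t)^\top G(t)\eta(t)}{\Phi_t(h)}=\lambda_{\max}(F(t)G(t)).
\]
By \eqref{sq}, the minimum of $2\Phi_T(h)-\Phi_t(h)$ over the values of $h$ on $(t,T]$ is $\Phi_t(h)-4\eta(t)^\top G(t)\eta(t)$. If $h\ne0$ vanishes on $[0,t]$, then $2\Phi_T(h)-\Phi_t(h)=2\Phi_T(h)>0$. Parts (iii) and (iv) of Theorem \ref{main} complete the proof.
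\end{proof}

The last test has the form of the spectral radius condition of $H^\infty$ control \cite{DGKF}. The following example displays all the regimes.

\begin{example}\label{ex}
Let $m=n=1$, $r=0$, $y_0=0$, and
\[
dR=y\,dt+dW_1,\qquad dy=-y\,dt-dW_1+dJ .
\]
Let $\omega_1<\omega_2<\cdots$ be the positive roots of $\omega\tan(\omega T)=1$.

\emph{(a) The effect of jumps.} In Corollary \ref{lin}, $\psi=\psi_f$ satisfies $f=\psi-\dot\psi$ and $\psi(T)=0$. Therefore
\[
\frac{\|f\|^2}{\|\mathcal M^*f\|^2}=1+\frac{\psi(0)^2+\|\psi\|^2}{\|\dot\psi\|^2}.
\]
The last quotient is a Rayleigh quotient with eigenfunctions $\sin\omega_i(T-s)$ and eigenvalues $\omega_i^{-2}$. The first eigenfunction has constant sign. Hence $\kappa=1+\omega_1^{-2}$ if there are no jumps, or if all jumps have the same sign. The frontier is then positive for $T<\pi/4$, with critical moment $1+\omega_1^2$, and zero for $T>\pi/4$.

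If jumps of both signs occur, the frontier is positive for every $T$, by Corollary \ref{all}. Note that for $J\ne0$ the variable $R(T)$ has a nontrivial compound Poisson part and is not sub-Gaussian. The exponential moment conditions of \cite{Shen,AMP} then fail at every horizon.

\emph{(b) No jumps.} Here $N=-1$ and $H=\tilde D=1$, so
\[
1+2G(t)=\tan(\pi/4+T-t),\qquad 1+2F(t)=\tan(\pi/4+t).
\]
Theorem \ref{gauss} gives $\rho=e^{T/2}\sqrt{\cos T-\sin T}$ for $T<\pi/4$, and $\rho=0$ for $T\ge\pi/4$. For $T<\pi/4$, the quantity $1-4F(t)G(t)$ has the sign of $2\cos T-\sin T-\cos(2t-T)$. Thus an efficient strategy exists for $T<\arctan(3/4)$, and none exists for $T>\arctan(3/4)$.

\emph{(c) The case $\kappa=2$.} Let $J=0$ and $T=\pi/4$. Then $\omega_1=1$ and $\kappa=2$, and we have just seen that $\rho=0$. Now replace the appreciation rate $y$ by $\xi+y$, where $\xi=\pm1$ with equal probabilities. This does not change the functionals $I_t$. We have $\theta(t)=\xi(1+t)-R(t)$, and \eqref{KS} gives
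\[
Z=\frac{C\exp\{\frac12(R(T)^2+\|R\|^2)\}}{\cosh L},\qquad L=\int_0^T(1+t)(dR+R\,dt).
\]
Under $Q$, $R(T)^2+\|R\|^2=\sum_i\omega_i^{-2}\gamma_i^2$, where the independent standard normal variables $\gamma_i$ are positive multiples of $\int_0^T\cos(\omega_it)\,dR$. The coefficient of $\gamma_1$ in $L$ is a positive multiple of $\int_0^T(1+t)(\cos t+\sin t)dt>0$. Integrating first in $\gamma_1$, we find
\[
E_QZ=C\prod_{i\ge2}(1-\omega_i^{-2})^{-1/2}<\infty .
\]
So this market has $\kappa=2$ and $\rho>0$.
\end{example}

\begin{remark}
Example \ref{ex}(b) satisfies the hypotheses of \cite[Theorem 4.1]{PNLY}, which asserts that an efficient strategy exists for every $T$. In the derivation there, a factor $1/2$ in front of the second-order term is lost when the wealth variable is separated. This cancels the quadratic term of \eqref{G} and leaves a linear equation. Square integrability of the proposed strategy is not checked there, and the example shows that it can fail even when the corrected equation is solvable.
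\end{remark}

\section{Concluding Remarks}

Under (PD), (H) and (J), the index $\kappa$ depends on the prior only through its support and on the jumps only through the cone they generate. It does not depend on the bounded parts of the coefficients. It decides whether the frontier is positive except when $\kappa=2$, where Example \ref{ex}(c) shows that the bounded parts matter.

Two questions are not settled here. The first is the case of equality in the test $\Phi_t<2\Phi_T$. The second is a sufficient condition for the admissibility of $\pi^*$ in the presence of jumps, where Lemma \ref{prop}(iii) is not available.

\end{document}
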